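# Integral simplex with local facets as primal cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rosat, Elhallaoui, Soumis and Lodi proved that, for the Set Partitioning Problem, some primal cut removes any fractional extreme direction of the integral simplex. They also showed that clique and odd-cycle cuts can be sought within the support of that direction, but these two families need not contain a violated cut. We give a separation procedure that never fails and applies to every rational mixed 0–1 program with bounded variables, at any solution that is a vertex of the linear relaxation. It takes time polynomial in the size of the program and of the cuts already present. It reads only the continuous columns and the binary columns in the support.

The procedure returns two cuts. The first removes the given direction. The second removes a possibly different extreme direction, and defines a facet or an equation of the integer hull once the binary variables outside a subset of the support are fixed. Its size is polynomial in that of the program alone. The resulting primal algorithm terminates without branching, whichever extreme directions are chosen. For set partitioning, if the earlier cuts are valid for set packing, the second cut is a facet of the stable set polytope of an induced subgraph of the conflict graph. The procedure uses disjunctions with at most $\nu+1$ terms, where $\nu$ is the number of binary variables. We prove that $\nu$ terms do not suffice for finite convergence when a continuous variable is present.

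**Key Words:** Mixed 0–1 programming, integral simplex, primal cutting planes, facets, set partitioning.

## 1 Introduction

A primal algorithm solves an integer program by moving from a feasible solution to a better one. The Integral Simplex Using Decomposition (ISUD) of Zaghrouti et al. [25] does this for the Set Partitioning Problem (SPP). It finds its directions with a linear program, the *complementary problem*. When the direction found does not lead to an integer solution, one may branch, or add a *primal cut*, that is, a valid inequality tight at the current solution.

Rosat et al. [22] developed the second option. They showed that primal cuts can be transferred to the complementary problem and that a separating one always exists. Their existence proof is not constructive. Their separation procedures cover two classical families, and their algorithm fixes variables or stops when these fail. They single out the extension to general 0–1 programs as the most important next step.

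We consider the following, more demanding, separation problem.

> **F-SEP** Given a mixed 0–1 program, a solution, a set of primal cuts and a fractional extreme direction, find a primal cut that removes this direction. Find also a facet or an equation of a face of the integer hull that is tight at the solution and that the current cone of directions violates.

Facets are usually obtained from a known family, or by calling an integer programming solver. We show that **F-SEP** can be solved in polynomial time by linear programming alone. Each iteration of the integral simplex then either improves the solution or finds a new facet or equation.

Section 2 fixes the notation, reviews earlier work and lists our contributions. Section 3 describes the integral simplex for mixed 0–1 programs. Section 4 solves **F-SEP** and specializes the result to SPP. Section 5 shows that the size of the disjunction we use is optimal, and Section 6 concludes.

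## 2 Literature review and contribution statement

### 2.1 Notations

We study the program

$$\min\{c^Tx \mid x\in\mathcal F\},\qquad \mathcal F=\{x\in Q\mid x_j\in\{0,1\}\ \ \forall j\in\mathcal B\},\tag{MBP}$$

where $Q=\{x\in\mathbb R^n\mid Ax\le b,\ 0\le x\le u\}$. The data are rational, and $u_j=1$ for $j\in\mathcal B$. We put $\nu=|\mathcal B|$ and write $\mathcal Y$ for the indices of the continuous variables. The all-ones vector is $e$, the $j$th unit vector is $e_j$, and $\chi_S$ is the incidence vector of a set $S$.

Let $V$ be the set of vertices of $Q$ that belong to $\mathcal F$. Since $\mathcal F$ is a union of faces of $Q$, we have $Conv(\mathcal F)=Conv(V)$. The current solution $x^0$ always belongs to $V$. Any solution yields such a point, of no greater cost, by fixing its binary variables and solving a linear program.

The *integral cone* is $C=Cone(\mathcal F-x^0)=Cone(V-x^0)$. A *primal cut* is an inequality $\alpha^Td\le0$ valid for $C$. Equivalently, $\alpha^T(x-x^0)\le0$ is valid for $\mathcal F$.

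The *support* of a direction $d$ is $Supp(d)=\{j\in\mathcal B\mid d_j\ne0\}$. With $\sigma_j=1-2x^0_j$, we define for $S\subseteq\mathcal B$

$$E_S=\{d\in\mathbb R^n\mid Supp(d)\subseteq S\},\qquad \omega_S(d)=\sum_{j\in\mathcal B\setminus S}\sigma_jd_j,\qquad \mathcal F_S=\mathcal F\cap(x^0+E_S).$$

For any cone $K$, we write $K_S=K\cap E_S$. For $x\in\mathcal F$, the number $\omega_S(x-x^0)$ counts the binary variables outside $S$ in which $x$ and $x^0$ differ. Hence $C_S=Cone(\mathcal F_S-x^0)$. The facets of $C_S$ correspond to the facets of $Conv(\mathcal F_S)$ that contain $x^0$, and we call them *local facets*.

We use two standard facts [23]. A linear program can be solved in polynomial time, with an optimal vertex if its feasible set is a nonempty polytope. Vertices have encoding length polynomial in that of the constraints.

### 2.2 Primal algorithms

Young [24] and Glover [15] gave finite primal cutting plane algorithms for pure integer programs under prescribed pivoting rules. Dey and Richard [10] strengthened the cuts by lifting. Letchford and Lodi [17, 19] revived the subject, and their framework for mixed 0–1 programs [18] combines primal cuts with branching. Eisenbrand et al. [12] proved that primal separation over a 0/1 polytope is polynomially equivalent to optimization. Polynomial procedures are known for particular families, most recently for special cases of $\{0,\frac12\}$-cuts [4].

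On the dual side, two-term disjunctions suffice for mixed 0–1 programs [2, 3]. Richard et al. [21] obtain a finite algorithm whose cuts are facets of a relaxation of the simplex tableau. Diophantine approximation [14] can shorten the coefficients of a valid inequality, but it does not yield facets, and we do not use it.

Closest to our aim are the *local cuts* of Applegate et al. [1], developed further in [5, 7]. They give facets of a smaller integer hull, but they call an oracle that optimizes over that hull. We know of no earlier procedure that always finds a missing local facet or equation in polynomial time.

Several of our ingredients are borrowed. Cut generation from a union of polyhedra is due to Balas [2]. Normalizing the polar at an interior point to obtain a facet appears in [5, 8]. Computing a linear hull by optimization goes back to Edmonds et al. [11]. Passing to a minimal nonintegral face is familiar from the theory of perfect matrices [20].

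### 2.3 The Set Partitioning Problem

SPP is the problem $\min\{c^Tx\mid Ax=e,\ x\in\{0,1\}^n\}$, where $A$ is a 0/1 matrix with no zero column. Let $\mathcal P$ index the columns used by $x^0$, and $\mathcal Z$ the others. A column of $\mathcal Z$ is *compatible* if it is a sum of columns of $\mathcal P$. ISUD treats the compatible columns in a reduced problem and the others in the complementary problem [22, Theorem 1]. In the *conflict graph* $\mathcal G$, two columns are adjacent when they share a row.

The results of [22] that we improve are the following.

- Every fractional extreme direction is removed by some primal cut, which can be transferred to the complementary problem (Propositions 7 and 8, Corollary 2).
- Primal clique and odd-cycle cuts can be sought within the support of the direction (Section 4.1.1 and Proposition 9). The clique procedure solves maximum-weight clique problems.

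### 2.4 Contribution statement

Theorem 1 is our main result. It makes the existence statement of [22] constructive, extends it and the restriction to the support to every program MBP, and produces a local facet or equation in polynomial time. Theorem 2 derives a finite primal algorithm with an explicit bound on the number of separations. Corollary 1 gives the form these results take for SPP. Theorem 3 determines exactly what primal cuts from $T$-term disjunctions achieve in the worst case, for every $T$ and every number of rounds.

## 3 The integral simplex for mixed 0–1 programs

### 3.1 Fractional augmentation

Let $K^0=Cone(Q-x^0)$. This cone is defined by the constraints of $Q$ that are tight at $x^0$, and it is pointed because $x^0$ is a vertex. Let $h^Td$ be the sum of the slacks of these constraints. Then $h^Td>0$ for all nonzero $d\in K^0$.

A *relaxation* is a cone $K$ obtained by adding finitely many rational primal cuts to $K^0$. Thus $C\subseteq K\subseteq K^0$. Since $\sigma_jd_j\ge0$ on $K^0$, every $K_S$ is a face of $K$. The complementary problem is

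$$\min\{c^Td\mid d\in K,\ h^Td=1\}.\tag{CP}$$

Its vertices generate the extreme rays of $K$, and we call such generators *extreme directions*. If CP is infeasible or has nonnegative value, then $x^0$ is optimal.

### 3.2 Integral augmentation

For nonzero $d\in K^0$, let $r(d)>0$ be the largest step such that $x^0+r(d)d\in Q$. An extreme direction is *integral* if $x^0+r(d)d\in\mathcal F$, and *fractional* otherwise.

**Lemma 1** *An extreme direction $d$ of a relaxation $K$ is integral if and only if $d\in C$. In that case $x^0+r(d)d\in V$. A fractional extreme direction has nonempty support.*

**Proof.** An integral direction clearly belongs to $C$. Conversely, let $d\in C$. It is a nonnegative combination of vectors $v-x^0\in K$ with $v\in V$. Being extreme, it is a positive multiple of one of them. Since $v$ is a vertex of $Q$, the ray leaves $Q$ at $v$, so $v=x^0+r(d)d$. Finally, if $Supp(d)=\emptyset$, then $x^0+r(d)d\in\mathcal F$. □

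### 3.3 Decomposition along the support

For $S\subseteq\mathcal B$, let $Q^S$ be the face of $Q$ on which $x_j=1-x^0_j$ for $j\in S$ and $x_j=x^0_j$ for $j\in\mathcal B\setminus S$. It may be empty, and it is contained in $\mathcal F_S$.

For $S\neq\emptyset$, let $R_S=Cone(Q^S-x^0)$, with $R_S=\{0\}$ if $Q^S$ is empty. This cone consists of the $d\in E_S$ whose coordinates $\sigma_jd_j$, $j\in S$, have a common value $t\ge0$ and which satisfy

$$Ad\le t(b-Ax^0),\qquad -tx^0\le d\le t(u-x^0).$$

Its extreme rays are generated by the vectors $v-x^0$, where $v$ is a vertex of $Q^S$. Given a relaxation $K$, we define

$$H_S=R_S+\sum_{j\in S}K_{S\setminus\{j\}}.\tag{1}$$

We call the $|S|+1$ cones on the right the *summands* of $H_S$.

**Proposition 1** *For nonempty $S\subseteq\mathcal B$, we have $C_S\subseteq H_S\subseteq K_S$. No fractional extreme direction of $K$ with support $S$ belongs to $H_S$.*

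**Proof.** Let $x\in\mathcal F_S$. Either $x\in Q^S$, or $x_j=x^0_j$ for some $j\in S$. In both cases $x-x^0$ lies in a summand, which proves the first inclusion. The second holds because every summand lies in $K_S$.

An extreme direction $d$ of $K$ that belongs to $H_S$ must belong to one summand. If $Supp(d)=S$, this summand is $R_S\subseteq C$. Then $d$ is integral by Lemma 1. □

## 4 Solving the augmentation problem with local facets

We take a facet of $H_S$ and try to certify that it is a facet of $C_S$. If the attempt fails, it supplies a fractional extreme direction with a smaller support, from which we start again.

### 4.1 Three subroutines

**Lemma 2** *Let $D_1,\dots,D_k\subseteq K^0$ be cones given by rational linear systems. A basis of $Span(D_1+\dots+D_k)$ made of extreme directions of the $D_i$ can be computed in polynomial time.*

**Proof.** Maintain a linearly independent list, initially empty. For each vector $w$ of a basis of the orthogonal complement of the list, minimize and maximize $w^Td$ over each nonempty polytope $\{d\in D_i\mid h^Td=1\}$. If some optimal value is nonzero, append a corresponding optimal vertex and repeat. Otherwise, the list spans every $D_i$. At most $n$ vectors are appended, each of polynomial size. □

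**Lemma 3** *Given $d\in K_S\setminus H_S$, one can compute in polynomial time a vector $\alpha\in E_S$ such that $\alpha^Td>0$ and one of the following holds:*

*(E) $\alpha$ is orthogonal to $H_S$;*

*(F) $d\in Span(H_S)$, and $\alpha^Tz\le0$ defines a facet of $H_S$.*

**Proof.** By Lemma 2, compute a basis $g_1,\dots,g_p\in H_S$ of $L=Span(H_S)$. If $d\notin L$, take for $\alpha$ the component of $d$ orthogonal to $L$.

Otherwise, put $g=g_1+\dots+g_p$ and

$$\Pi=\{\alpha\in L\mid \alpha^Tz\le0\ \ \forall z\in H_S,\ \ \alpha^Tg=-1\}.$$

The vector $g$ lies in the relative interior of $H_S$. Hence $\Pi$ is a polytope whose vertices are normals of the facets of $H_S$. Since $d\in L\setminus H_S$, the maximum of $\alpha^Td$ over $\Pi$ is positive.

By Farkas' lemma, $\alpha$ is nonpositive on a summand if and only if it is a nonnegative combination of the constraints of that summand. So $\Pi$ is the projection of an explicit polyhedron of polynomial size. Maximize $(\alpha^Td,\alpha_1,\dots,\alpha_n)$ lexicographically over it. Each stage optimizes over a face of that polyhedron, so all numbers have polynomial size. The result is a vertex of $\Pi$ with $\alpha^Td>0$. □

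**Lemma 4** *If $\alpha\in E_S$ and $\alpha^Td\le0$ on $C_S$, then*

$$\alpha^Td\le M\,\omega_S(d),\qquad M=\sum_j|\alpha_j|u_j,\tag{2}$$

*is a primal cut. We call it the* lifting *of $\alpha$. On $E_S$, it reads $\alpha^Td\le0$.*

**Proof.** Let $x\in\mathcal F$ and $d=x-x^0$. If $\omega_S(d)=0$, then $d\in C_S$. Otherwise $\omega_S(d)\ge1$, whereas $\alpha^Td\le M$. □

### 4.2 The separation procedure

**Algorithm 1: FACET_PSEP**

*Input:* a relaxation $K$ and a fractional extreme direction $d^\star$ of $K$.

1. Set $d\leftarrow d^\star$.
2. Set $S\leftarrow Supp(d)$ and compute $\alpha$ by Lemma 3. On the first pass, output the lifting of $\alpha$.
3. By Lemma 2, compute a basis $G$ of $Span(H_S)$ from the summands. Compute a basis $G'$ of $Span(H_S\cap\alpha^\perp)$ from the intersections of the summands with $\alpha^\perp$.
4. If some $g\in G\cup G'$ satisfies $x^0+r(g)g\notin\mathcal F$, set $d\leftarrow g$ and go to Step 2.
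5. Replace each $g\in G\cup G'$ by $r(g)g$, and write $G'=\{g_1,\dots,g_t\}$. In case (E), let $w=d$. In case (F), let $w$ be an element of $G$ with $\alpha^Tw<0$. Choose a set $J$ of $t+1$ coordinates on which $g_1,\dots,g_t,w$ are independent. Define $\beta$ by
$$\beta^Tz=\pm\det\big[(g_1)_J,\dots,(g_t)_J,z_J\big],$$
with the sign that gives $\beta^Tw$ the sign of $\alpha^Tw$, and clear denominators.
6. Output $d'=d$, the set $S$ and the lifting of $\beta$. In case (E), also output the lifting of $-\beta$.

**Theorem 1** *Let $x^0\in V$, let $K$ be any relaxation at $x^0$, and let $d^\star$ be a fractional extreme direction of $K$. Algorithm 1 runs in time polynomial in the encoding lengths of $Q$, $K$ and $d^\star$. Besides $x^0$ and its slacks, it reads only the columns of the constraints and cuts indexed by $Supp(d^\star)\cup\mathcal Y$. Its output has the following properties.*

*(i) The first cut is a primal cut violated by $d^\star$.*

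*(ii) The vector $d'$ is a fractional extreme direction of $K$ with support $S\subseteq Supp(d^\star)$, and the lifting of $\beta$ is a primal cut violated by $d'$. Either $\beta$ is orthogonal to $C_S$, or $\beta^Td\le0$ defines a facet of $C_S$ and $d'\in Span(C_S)$.*

*(iii) The encoding length of the lifting of $\beta$ is polynomial in that of $Q$, independently of $K$. If $\mathcal Y=\emptyset$, then $\beta$ is integer and $\|\beta\|_\infty\le|S|^{|S|/2}$.*

**Proof.** *Descent.* Suppose that $d$ is a fractional extreme direction of $K$ at Step 2. Then $S\ne\emptyset$ by Lemma 1, and $d\notin H_S$ by Proposition 1, so Lemma 3 applies. The vector $\alpha$ is nonpositive on $H_S\supseteq C_S$. On the first pass, Lemma 4 therefore gives (i).

Since $\alpha$ is nonpositive on every summand $D$, the cone $D\cap\alpha^\perp$ is a face of $D$, and $H_S\cap\alpha^\perp$ is the sum of these faces. Step 3 is thus correct, and every $g\in G\cup G'$ is an extreme direction of a summand.

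If this summand is $R_S$, then $x^0+r(g)g$ is a vertex of $Q^S$ and belongs to $V$. Otherwise the summand is a face $K_{S\setminus\{j\}}$ of $K$. Then $g$ is an extreme direction of $K$ whose support is strictly contained in $S$. So whenever Step 4 returns to Step 2, the new $d$ is a fractional extreme direction of $K$ with a smaller support. There are at most $|Supp(d^\star)|$ passes.

After the first pass, $d$ is a vertex of CP, so sizes do not accumulate from one pass to the next. All computations take place in $E_{Supp(d^\star)}$. This proves the claims on the running time and on the columns read.

*Certificate.* At Step 5, Lemma 1 and the preceding discussion show that every rescaled element of $G\cup G'$ has the form $v-x^0$ with $v\in V\cap\mathcal F_S$. Hence $G\subseteq C_S\subseteq H_S$ and $G'\subseteq C_S\cap\alpha^\perp\subseteq H_S\cap\alpha^\perp$. It follows that

$$Span(C_S)=Span(H_S),\qquad Span(C_S\cap\alpha^\perp)=Span(H_S\cap\alpha^\perp).\tag{3}$$

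In case (E), $\alpha$ is orthogonal to $C_S$. In case (F), by (3), it defines a face of $C_S$ of codimension one, and $d'\in Span(C_S)$.

The vectors $g_1,\dots,g_t,w$ are independent, since $\alpha$ vanishes on the $g_i$ but not on $w$. In both cases, their span $L'$ contains $H_S$ and $d'$. The forms $\alpha$ and $\beta$ vanish on the $g_i$ and have the same nonzero sign on $w$. So $\beta$ is a positive multiple of $\alpha$ on $L'$. Moreover, $J\subseteq S\cup\mathcal Y$, because all these vectors vanish elsewhere, so $\beta\in E_S$. With Lemma 4, this proves (ii).

*Size.* Before denominators are cleared, the nonzero entries of $\beta$ are, up to sign, $t\times t$ minors of $[g_1,\dots,g_t]$. The columns of this matrix are differences of vertices of $Q$, so their size depends polynomially on $Q$ alone. If $\mathcal Y=\emptyset$, their entries lie in $\{0,\pm1\}$ and $t<|S|$. Hadamard's inequality then gives the bound in (iii). □

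**Remark 1** If no fractional extreme direction has its support strictly inside $Supp(d^\star)$, then $d'=d^\star$. In general $d'$ may differ from $d^\star$, and it need not have negative cost. This is why the procedure also outputs the first cut, whose size we bound only in terms of $Q$ and $K$ together.

### 4.3 Algorithm

**Algorithm 2: IS_FACETS**

*Input:* $x^0\in V$.

1. Set $K\leftarrow Cone(Q-x^0)$.
2. If CP has no solution of negative cost, return $x^0$. Otherwise, let $d^\star$ be any vertex of CP of negative cost.
3. If $d^\star$ is integral, set $x^0\leftarrow x^0+r(d^\star)d^\star$ and go to Step 1.
4. Otherwise, call Algorithm 1 and add the cuts of its Step 6 to $K$. Optionally add its first cut and finitely many other rational primal cuts. Go to Step 2.

**Theorem 2** *For all choices made in Steps 2 and 4, Algorithm 2 terminates with an optimal solution of* MBP. *Consecutive solutions are adjacent vertices of $Conv(\mathcal F)$. At a given solution, Algorithm 1 is called at most $\sum_{S\subseteq\mathcal B}(f_S+n)$ times, where $f_S$ is the number of facets of $C_S$. For pure 0–1 programs, this number is $O(n!)$.*

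**Proof.** Fix $x^0$, and consider the calls that return a given set $S$.

In case (E), $K_S$ contains $d'\notin\beta^\perp$ before the call, and lies in $\beta^\perp$ afterwards. Its dimension drops, which can happen at most $n$ times.

In case (F), suppose that an earlier call returned a vector $\beta_1$ defining the same facet of $C_S$. Then $\beta_1$ is a positive multiple of $\beta$ on $Span(C_S)$, which contains $d'$. So $\beta_1^Td'>0$. But $d'\in K_S$ satisfies the lifting of $\beta_1$, a contradiction. This case therefore occurs at most $f_S$ times.

A 0/1 polytope of dimension at most $s$ has $O(s!)$ facets [13]. In the pure case, the sum is thus at most $\sum_s\binom ns\,O(s!)+n2^n=O(n!)$.

An integral extreme direction of $K$ is extreme in $C\subseteq K$. By Lemma 1, Step 3 follows an edge of $Conv(\mathcal F)$ to a point of $V$ of lower cost. As $V$ is finite, the algorithm stops. The solution returned is optimal because $C\subseteq K$. □

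If only the cuts of Step 6 are added, each iteration takes time polynomial in the size of MBP and the number of cuts.

### 4.4 The case of set partitioning

For SPP, the cuts need no lifting and equations do not occur. Let $STAB(\mathcal G[S])$ be the stable set polytope of the subgraph of $\mathcal G$ induced by $S$. We apply Theorem 1 to the packing polytope $Q=\{x\mid Ax\le e,\ 0\le x\le e\}$, whose integer points are the stable sets of $\mathcal G$.

**Corollary 1** *Let $x^0$ be a solution of* SPP. *Suppose that the cuts in the complementary problem of* ISUD *come from primal inequalities valid for all stable sets of $\mathcal G$, as clique and odd-cycle cuts do. Let $d^\star$ be the direction given by a fractional vertex of that problem. From the columns in $Supp(d^\star)$, one can compute in polynomial time two inequalities that are valid for all stable sets and tight at $x^0$:*

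*(i) one that removes $d^\star$ and involves only variables of $Supp(d^\star)$;*

*(ii) one that defines a facet of $STAB(\mathcal G[S])$ for some $S\subseteq Supp(d^\star)$, has integer coefficients of absolute value at most $|S|^{|S|/2}$, and is not implied by the cuts present and the packing constraints tight at $x^0$.*

*If these are added at each fractional vertex and kept until the solution changes, then* ISUD, *run on all columns, reaches an optimal solution and proves its optimality without branching.*

**Proof.** Let $K$ be the cone defined by $Ad\le0$, $d_{\mathcal P}\le0$, $d_{\mathcal Z}\ge0$ and the cuts. By [22, Proposition 4], the complementary problem is linearly isomorphic to a section of the face of $K$ on which $Ad=0$ and the excluded columns vanish. Its vertices are therefore extreme directions of $K$. Since $Ad^\star=0$, the point $x^0+r(d^\star)d^\star$ is a stable set if and only if it is a partition. So Theorem 1 applies.

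Let $S$ be the support of some $d\in K$. Suppose that $j\in S\cap\mathcal Z$ shares a row with $l\in\mathcal P$. That row of $Ad\le0$ gives $d_l\le-d_j<0$, so $l\in S$. Hence no column of $\mathcal P\setminus S$ is adjacent to $S$, and $Conv(\mathcal F_S)$ is a translate of $STAB(\mathcal G[S])$.

This polytope has dimension $|S|$, so case (E) cannot occur. An inequality valid for it is valid for all stable sets of $\mathcal G$, so we may take $M=0$ in (2). This proves (i) and (ii). As in Theorem 2, no local facet is returned twice, and the algorithm is finite.

It remains to check optimality. Given a partition $x$, replace each of its compatible columns by the columns of $\mathcal P$ of which it is the sum. This gives a partition $x'$. If the reduced problem has no negative value, then $c^Tx\ge c^Tx'$. If the complementary problem has none either, then $c^Tx'\ge c^Tx^0$. □

The procedure needs no list of cut families. For example, if $\mathcal G$ is perfect, the inequality in (ii) is always a clique inequality [6].

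## 5 How many terms does a primal cut need?

A *$T$-term disjunction* is a family of at most $T$ polyhedra of $\mathbb R^{\mathcal B}$ whose union contains $\{0,1\}^{\mathcal B}$. Let $K\supseteq C$ be a convex cone. An inequality $\alpha^T(x-x^0)\le0$ is a *$T$-term cut* for $K$ if, for some such disjunction, it holds at every $x\in Q\cap(x^0+K)$ whose binary part lies in a term. Split and lift-and-project cuts tight at $x^0$ are 2-term cuts.

We use the following fact, which is checked at the vertices.

**Observation 1** *Let $X\subseteq Q$ be a polytope. If $\alpha^T(x-x^0)\le0$ holds on $X\cap(x^0+E_S)$, then $\alpha^T(x-x^0)\le M\omega_S(x-x^0)$ holds on $X$ for all large $M$.*

In particular, for large $M$, the cuts of Algorithm 1 are $(|S|+1)$-term cuts. The terms are $x_j=x^0_j$, one for each $j\in S$, and $x_S=e-x^0_S$. We now show that so many terms are needed.

Fix $T\ge1$. Starting from $K^0$, let $K^{r+1}$ be the intersection of $K^r$ with all its $T$-term cuts. Define

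$$k_0=0,\qquad k_{r+1}=\max\Big\{s\ \Big|\ k_r\le s\le\nu,\ \ \sum_{i=k_r}^s\binom si\le T\Big\}.$$

The lower bounds below adapt the pyramid construction of Cook et al. [9] and the midpoint argument of Jörg [16] to cuts through a fixed solution.

**Theorem 3** *(i) For every program* MBP *and every $x^0\in V$, we have $K^r_S=C_S$ whenever $|S|\le k_r$.*

*(ii) There is a program with $\nu$ binary variables and one continuous variable for which $K^r_S\ne C_S$ whenever $|S|>k_r$.*

**Proof.** (i) We construct relaxations $\tilde K^r\supseteq K^r$ such that $\tilde K^r_S=C_S$ for $|S|\le k_r$. We start with $\tilde K^0=K^0$, since every direction of $K^0$ with empty support lies in $C$.

Let $k_r<|S|\le k_{r+1}$. Form one term for each $U\subseteq S$ with $|U|\ge k_r$:

- if $|U|=k_r$, the term is $x_j=x^0_j$ for $j\in S\setminus U$;
- if $|U|>k_r$, the term also requires $x_j=1-x^0_j$ for $j\in U$.

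These terms cover $\{0,1\}^{\mathcal B}$, and there are at most $T$ of them.

Consider a point $x\in Q\cap(x^0+\tilde K^r_S)$ in the term of $U$. In the first case, $x-x^0\in\tilde K^r_U=C_U$. In the second, $x\in Q^U$. Either way, $x-x^0\in C_S$.

By Observation 1, every inequality of a finite description of $C_S$ in $E_S$ extends to a $T$-term cut for $\tilde K^r$, and hence for $K^r$. Adding these cuts for all such $S$ gives $\tilde K^{r+1}$.

(ii) Write the variables as $(x,y)$, take the origin as current solution, and let

$$Q=\Big\{(x,y)\in[0,1]^\nu\times\mathbb R\ \Big|\ 0\le y\le\sum_j\min\{x_j,1-x_j\}\Big\}.$$

Then $\mathcal F=\{0,1\}^\nu\times\{0\}$ and $C=\mathbb R^\nu_+\times\{0\}$. We prove by induction that

$$(\chi_S,2^{-r})\in K^r\quad\text{whenever }|S|>k_r.\tag{4}$$

For $r=0$, this follows from $K^0=\{(x,y)\mid x\ge0,\ 0\le y\le\sum_jx_j\}$.

Let $|S|>k_{r+1}$, and consider any $T$-term cut for $K^r$. The set $S$ has more than $T$ subsets of size at least $k_r$. So some term contains $\chi_U$ and $\chi_W$ for two distinct such subsets, and hence their midpoint $\mu$. As $|U\cup W|>k_r$,

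$$(\mu,2^{-r-1})=\tfrac12(\chi_{U\cup W},2^{-r})+\tfrac12(\chi_{U\cap W},0)\in K^r.\tag{5}$$

This point lies in $Q$, because some coordinate of $\mu$ equals $\frac12$. It therefore satisfies the cut. So does $(\chi_S,2^{-r-1})$, which differs from it by $(\chi_S-\mu,0)\in C$.

Finally, $(\chi_S,2^{-r-1})$ lies in $K^r$, as the midpoint of $(\chi_S,2^{-r})$ and $(\chi_S,0)$. This proves (4) for $r+1$. □

**Corollary 2** *If $T\ge\nu+1$, then $K^\nu=C$ for every program* MBP. *If $T\le\nu$, no finite number of rounds proves that the origin is optimal for*

$$\max\Big\{y\ \Big|\ 0\le y\le x_j\le1\ \ \forall j,\quad y\le\nu-\sum_jx_j,\quad x\in\{0,1\}^\nu\Big\},\tag{6}$$

*although $\nu$ unrestricted lift-and-project cuts do.*

**Proof.** If $T\ge\nu+1$ and $k_r<\nu$, then $k_{r+1}\ge k_r+1$. Theorem 3(i) gives the first claim.

For (6), we again have $C=\mathbb R^\nu_+\times\{0\}$, and $(e,1)\in K^0$. Suppose that $(e,2^{-r})\in K^r$. Any disjunction with at most $\nu$ terms places two of the points $e,e-e_1,\dots,e-e_\nu$ in one term. Their midpoint $\mu$ satisfies $\mu\ge\frac12e$ and $\nu-\sum_j\mu_j\ge\frac12$. So $(\mu,2^{-r-1})$ lies in $Q$, and it lies in $K^r$ by (5) with $U\cup W=\mathcal B$. As before, $(e,2^{-r-1})\in K^{r+1}$. An improving direction thus survives every round.

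On the other hand, for $i=1,\dots,\nu$, the inequality $y\le\sum_{j>i}(1-x_j)$ follows from its predecessor when $x_i=1$, and from $y\le x_i$ when $x_i=0$. For $i=1$, the predecessor is a constraint of (6). The last inequality is $y\le0$. □

Hence the finite convergence of two-term cuts for mixed 0–1 programs [2, 3] has no primal counterpart, already with two binary variables.

## 6 Conclusions

We have shown that a fractional extreme direction of the integral simplex yields, in polynomial time, both a separating primal cut and a missing local facet or equation. This holds for every rational mixed 0–1 program with bounded variables, and the search is confined to the support and the continuous variables. It gives a finite primal algorithm without branching. The number of terms in the underlying disjunction is the least that works for all such programs.

Three limitations remain. The facets belong to faces of the integer hull, and we do not lift them to facets of the whole hull. The local facet need not remove the direction from which the search started. Finally, our bound on the number of separations is not polynomial, and we report no computations. A natural next step is to test, on the scheduling instances of [22], how deep the descent of Algorithm 1 goes and how strong the resulting cuts are.
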